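# Co-Observation at Every Scale: Order-Optimal View and Anchor Budgets for Separated Clusters with Randomly Missing Views

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of SCoGF measures missingness by how often two anchors are observed together, and it sets separate budgets for views and anchors. We determine how far such budgets can be lowered when clusters are separated and connected in every view and masks are independent. The views may be related to each other in any way. From the missing rates and the local thickness of each view we define an exponent Λ(a) for the co-observation of a group of a anchors with its neighbors. Up to universal constants in the exponent, a small misclustering error ε is achievable in the worst case exactly when Λ(a) ≳ log(a/ε) at every scale a. The components of a masked average attain this bound when the separation is known. A randomly twisted double helix gives the converse for all estimators, with two clusters in three dimensions. For i.i.d. anchors with local mass at least 1/M, a common missing rate η, and V ≳ log(1/ε)/log(1/η) views, the optimal anchor count has order M log(M/ε) + M log(1/ε)/(V(1−η)²).

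## 1 Introduction

Incomplete multi-view clustering must assemble a partition from views that each see only part of the data. SCoGF (Anonymous, 2027) averages per-view graphs on m anchors, so a pair of anchors needs only one view that contains both. With missing rates η_v, all V views miss the pair with probability ∏_v(2η_v − η_v²). The stability theorem for SCoGF requires V ≳ (log m)/ρ̄, where ρ̄ is the average of (1−η_v)². It also multiplies a geometric anchor budget by 1/ρ₀, where ρ₀ ≍ min_v(1−η_v)².

These conditions are sufficient for estimating an eigenspace, and they leave open what recovering the partition requires. Two features make that question difficult. Each view may arrange a cluster differently, so there is no common geometry. Also, the fused graph may have bounded average degree, so small stray components are unavoidable and one cannot hope to prove that whole clusters stay connected.

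We show that the pairwise product is the first of a family of products, one for each group size, and that this family decides the problem. All results assume separated, connected clusters and independent masks. The lower bounds use two clusters in ℝ³. Our contributions are:

- **A criterion with a matching lower bound.** For arbitrary view-dependent missing rates and thicknesses, one multiscale condition is necessary and sufficient, up to universal constants, for small worst-case error (Theorems 5.1 and 5.2).
- **Order-optimal budgets.** At a common missing rate η ≥ 1/2, the view budget (log m)/ρ̄ cannot be improved for thin clusters. For sufficiently thick clusters and fixed error it falls to ρ̄^(−1/2) (Corollary 5.3). For i.i.d. anchors with enough views, missingness adds a term to the anchor budget instead of multiplying it (Theorem 5.4).
- **An example in which intermediate scales decide.** Deleting a vanishing fraction of the views can raise the optimal error from an arbitrarily small level to an absolute constant. It leaves ρ̄, ρ₀ and the exponents at the smallest and largest scales asymptotically unchanged (Section 6).

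## 2 Related Work

**Clustering with missing views.** Statistical guarantees are known for multilayer block models with missing nodes (Braun et al., 2021), patchwork observations (Zheng et al., 2024), and Gaussian mixtures with missing entries (Even, 2026). Our setting is nonparametric and its clusters can have any connected shape. For one complete view, Chaudhuri et al. (2014) prove upper and lower bounds for density-based clustering. Using connected components to combine views goes back at least to Blum & Mitchell (1998).

**Connectivity under sampling.** Censor-Hillel et al. (2017) and Christoph et al. (2026) show that a highly connected graph survives vertex sampling, under hypotheses involving the logarithm of the total number of vertices. Our criterion charges a group only the logarithm of its own size. When all views order a cluster alike, its borderline case resembles inverse-square percolation on the line (Newman & Schulman, 1986; Aizenman & Newman, 1986). Theorem 5.1 allows an unrelated order in every view.

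**Isoperimetry and percolation.** The closest technical work is Hartarsky et al. (2026), who derive percolation from weighted isoperimetric inequalities, together with the 2026 note *Isoperimetric dimension > 1 implies p_c < 1* that they cite. The strategy of combining Karger's (1993) random contraction with a Peierls argument over cuts whose two sides are connected should be credited to that line of work.

Our problem needs two further steps. Masks create dependent edges. More seriously, the sharp profile here is logarithmic, and no theorem assuming only such a profile can give our conclusion (Proposition 6.1). We instead distribute the views among scales and prove a cut-counting bound for the resulting graded weights.

## 3 Problem Formulation

**Setup and notation.** There are m anchors with labels y_i ∈ {1,…,K} and views x_i^(v) ∈ ℝ^(d_v), v = 1,…,V. The anchors may be the whole data set. An estimator sees the masks o_i^(v) ∈ {0,1} and the features with o_i^(v) = 1. It may be randomized and may know all model parameters. Its *error* is the expected fraction of mislabeled anchors, after the best permutation of labels. Logarithms are natural, and ∧, ∨ denote minimum and maximum. Each view is rescaled so that its known separation is 1.

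**The co-observation exponent.** View v has a missing rate η_v ∈ (0,1) and an integer thickness k_v ≥ 1, defined in Assumption 1. Put

$$q_v=\log(1/\eta_v),\qquad \gamma_v=q_v(1\wedge q_vk_v),\qquad \Lambda(a)=\sum_{v=1}^V\gamma_v\,(a\wedge k_v).$$

By Lemma A.1,

$$e^{-2\Lambda(a)}\le\prod_{v}\Big[1-(1-\eta_v^{\,a\wedge k_v})(1-\eta_v^{\,k_v})\Big]\le e^{-\Lambda(a)/4}.$$

The v-th factor is the probability that view v entirely misses at least one of two disjoint groups, of sizes a∧k_v and k_v. When every k_v = 1, the product is the pairwise product of SCoGF.

## 4 The Masked Linkage Algorithm

The upper bounds use the uniform masked average of SCoGF with radius graphs, followed by single linkage.

**Algorithm 1 (masked linkage).**

1. For each view set S_ij^(v) = o_i^(v) o_j^(v) **1**{‖x_i^(v) − x_j^(v)‖ < 1}.
2. Compute the connected components of the support of G = V⁻¹∑_v S^(v).
3. Give distinct labels to the K largest components, and label the remaining anchors arbitrarily.

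**Complexity.** The cost is O(m²∑_v d_v). The algorithm uses neither η_v nor k_v.

## 5 Theoretical Analysis

We state the criterion for fixed data and then derive the two budgets. The theorems are proved in Appendix A.

**Assumption 1 (Separated, thick clusters).** The data are fixed, all K clusters are nonempty, and in every view v:

- (i) anchors of different clusters are at distance at least 1;
- (ii) each cluster is connected by steps of length at most 1/20 between its anchors;
- (iii) every anchor has at least k_v anchors, itself included, within distance 1/20.

**Assumption 2 (Masks).** The masks are independent of one another and of the data, with P(o_i^(v) = 0) = η_v.

**Theorem 5.1 (Sufficiency).** *Under Assumptions 1 and 2, let 0 < ε ≤ 1/2 and suppose that*

$$\Lambda(a)\ge 10^5\log(a/\varepsilon)\quad\text{for every }a\in\{1,\dots,m\}.$$

*Then any two given anchors of one cluster are connected in G with probability at least 1 − ε/2, and Algorithm 1 has error at most ε.*

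**Theorem 5.2 (Necessity).** *Let K = 2 and d_v = 3. Let m ≥ 4 be even, all k_v ≤ m/2, and 0 < ε ≤ 2⁻¹². Under Assumption 2, suppose that*

$$\Lambda(a)\le 2^{-26}\log(a/\varepsilon)\quad\text{for some }a\in\{1,\dots,m\}.$$

*Then every estimator has error greater than ε on some data set that satisfies Assumption 1 and has two clusters of equal size.*

Thus, for ε ≤ 2⁻¹², whatever any method can guarantee, Algorithm 1 guarantees once each view is replaced by a constant number of views with the same parameters.

**Corollary 5.3 (View budget).** *For K, d_v, m and ε as in Theorem 5.2, let all views have thickness k ≤ m/2 and missing rate η ≥ 1/2, and put ρ̄ = (1−η)². Under Assumptions 1 and 2, the least V permitting worst-case error ε is*

$$V^\star\asymp\frac{\log(1/\varepsilon)+(\log m)/k}{\sqrt{\bar\rho}\,\wedge\,k\bar\rho}.$$

This follows from the two theorems, because γ_v ≍ √ρ̄ ∧ kρ̄ and max_a log(a/ε)/(a∧k) ≍ log(1/ε) + (log m)/k.

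**Assumption 3 (Random anchors).** The tuples (y_i, x_i^(1),…,x_i^(V)) are i.i.d., with arbitrary dependence between views. In each view, the cluster supports are compact, connected, and at mutual distance at least 1. Every closed ball of radius 1/120 centered on a support has probability at least 1/M.

The geometric assumptions of SCoGF imply these support conditions, with M exponential in the largest view dimension.

**Theorem 5.4 (Anchor budget).** *There are universal constants C, c, M₀ > 0 such that the following holds under Assumption 2. Let all missing rates equal η, let M ≥ M₀ and 0 < ε ≤ 2⁻¹², and put*

$$m_0=M\Big(\log\frac M\varepsilon+\frac{\log(1/\varepsilon)}{V(1-\eta)^2}\Big).$$

*(a) If η^V ≤ ε^C and m ≥ Cm₀, then Algorithm 1 has error at most ε under every law satisfying Assumption 3.*

*(b) If K = 2, d_v = 3 and 2 ≤ m ≤ cm₀, then every estimator has error greater than ε under some such law. The same holds for every m ≥ 2 if η^V > 8ε.*

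Under the view condition in (a), missingness therefore costs only a constant factor as long as Vρ̄ ≳ log(1/ε)/log(M/ε). No number of views removes the term M log(M/ε).

## 6 Examples

**Boundedly many observations per anchor.** Fix ε ≤ 2⁻¹², and let m = 2^(L+1) and r = ⌈2·10⁵ log(1/ε)⌉. For each j = 0,…,L take r views with k_v = 2^j and q_v = 2^(−j). Then

$$r(i+1)\le\Lambda(2^i)\le r(i+2)\qquad(0\le i\le L).$$

Theorem 5.1 gives error at most ε for every L. An anchor is observed in fewer than 2r views on average, however large m is.

**Deleting a band of scales.** Now remove the views with L^(1/4) < j ≤ L^(1/2). As L → ∞, this changes V, ρ̄, Λ(1) and Λ(m) by factors 1 + o(1), and it does not change ρ₀. However, at i = ⌊L^(1/2)⌋ we now have Λ(2^i) ≤ r(L^(1/4) + 2) = o(i). By Theorem 5.2, every estimator has worst-case error above 2⁻¹² for large L.

**The role of the views.** The proof of Theorem 5.1 builds a weighted graph on each cluster in which a set of size a, up to half the cluster, has boundary weight at least Λ(a). This inequality alone cannot prove the theorem, as a series–parallel construction of a standard kind shows.

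**Proposition 6.1.** *For every C there is a finite weighted graph with the following properties. Every nonempty set A of at most half the vertices has boundary weight at least C log(2|A|). When edges are opened independently with probabilities 1 − e^(−weight), some two vertices are disconnected with probability at least 1/2.*

## 7 Conclusion

For separated, connected clusters under independent masks, worst-case recovery is governed by the co-observation of groups at every scale. Uniform masked averaging of radius graphs meets this criterion up to constants. The resulting view and anchor budgets cannot be improved in order by any estimator. Appendix B lists the limitations.

## A Proofs

### A.1 Notation and cited results

A *weight* is a nonnegative function on unordered pairs of vertices, extended additively to sets of pairs. A multigraph is identified with its edge multiplicities. We write ∂A for the set of pairs with exactly one endpoint in A. The *level* of a nonempty set A is ⌊log₂|A|⌋. A *bond* of a connected multigraph on n vertices is a set A with 1 ≤ |A| ≤ n/2 such that A and its complement both induce connected subgraphs.

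A *weighted random spanning tree* is chosen with probability proportional to the product of given edge weights. We use three published facts about finite connected graphs.

- **(F1)** The vertices can be listed, each once, so that consecutive vertices are at graph distance at most 3 (Karaganis, 1968).
- **(F2)** If z is a convex combination of indicators of spanning trees, then some weighted random spanning tree T of the support of z has P(e ∈ T) ≤ 2z_e for all e (Asadpour et al., 2017).
- **(F3)** For a weighted random spanning tree T and an increasing event 𝒜 that does not depend on the edge e, P(𝒜, e ∈ T) ≤ P(𝒜)P(e ∈ T) (Feder & Mihail, 1992; Lyons & Peres, 2016, §4.2).

### A.2 Auxiliary results

**Lemma A.1.** *For 0 < α ≤ β, the function φ(α,β) = −log[1 − (1−e^(−α))(1−e^(−β))] satisfies α(1∧β)/4 ≤ φ ≤ 2α(1∧β).*

*Proof.* Put x = (1−e^(−α))(1−e^(−β)). We always have φ ≤ α. If β ≤ 1, then x ≤ 1/2, so φ ≤ 2x ≤ 2αβ. For the lower bound, if α ≤ 2 then φ ≥ x ≥ 0.43α·0.63(1∧β). If α > 2, then 1 − x ≤ 2e^(−α), so φ ≥ α/2. ∎

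**Lemma A.2 (Windows).** *Under Assumption 1, fix a cluster of size n ≥ 2 and a view v. There is a sequence of subsets h of the cluster, called windows, such that:*

- *each window has diameter less than 1 in view v, and k_v ≤ |h| < 4k_v;*
- *each anchor of the cluster lies in one or two windows;*
- *consecutive windows share at least k_v anchors.*

*The weight g_v({x,x′}) = ∑_{h∋x,x′} 2/|h| satisfies g_v(∂A) ≥ |A|∧k_v whenever |A| ≤ n/2. It also dominates a convex combination of spanning trees of the cluster.*

*Proof.* Put δ = 1/20. Choose a maximal set of anchors of the cluster at mutual distances greater than 2δ, and assign each anchor to a nearest chosen center. Each resulting cell lies within 2δ of its center. It contains all anchors within δ of the center, so it has at least k_v elements.

Call two cells adjacent if they contain anchors within δ of each other. This graph is connected, and adjacent centers are within 5δ. List the cells by (F1). Anchors in the same or consecutive cells are then within 19δ < 1. Split each cell into consecutive pieces with sizes in [k_v, 2k_v). The windows are the unions of two consecutive pieces, or the whole cluster if there is only one piece.

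We have g_v(∂A) = ∑_h 2|h∩A||h∖A|/|h| ≥ ∑_h (|h∩A| ∧ |h∖A|). If A fills at most half of every window, this sum is at least |A|. If A fills more than half of every window, it is at least n − |A|. Otherwise there are consecutive windows h, h′ of the two kinds, and they contribute |h∩A| + |h′∖A| ≥ |h∩h′| ≥ k_v.

Finally, a uniform spanning tree of the complete graph on h contains each pair with probability 2/|h|. The union of such trees over all windows is connected. Choose a spanning tree of this union and take its expected indicator. ∎

**Lemma A.3 (Counting bonds with graded weights).** *Let H be a connected multigraph on n ≥ 2 vertices. For 0 ≤ j ≤ ⌊log₂(n/2)⌋, let w_j be a weight with w_j(∂B) ≥ 1 whenever 2^j ≤ |B| ≤ n/2. Put w̄ = ∑_j w_j. Then for every vertex o and every level j,*

$$\sum_{\text{bonds }A\ni o\text{ of level }j}e^{-H(\partial A)-28\bar w(\partial A)}\le1.$$

*Proof.* **Step 1 (contraction).** Define

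$$W_j=2^{-j}H/16+\sum_{i\le j}2^{i-j}w_i.$$

Start with the partition into singletons. While there are at least two parts, take a smallest part B, breaking ties by a fixed rule, and call it *active*. If B has level j, choose a pair in ∂B with probability proportional to W_j, and merge B with the part at the other end.

Once a set is a part of minimum size, every later part strictly containing it is at least twice as large. Hence active sets of one level are disjoint. Also, in any run at most one set of level j containing o is ever a part of minimum size. So it suffices to show that each bond A becomes a part of minimum size with probability at least exp(−H(∂A) − 28w̄(∂A)).

Stop the process when this happens, and consider a run that has used no pair of ∂A. Before the stop, each active set is a proper subset of A or of its complement. Indeed, if the complement were a smallest part, then A would be a part of the same size. For an active B of level j put

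$$c_B=W_j(\partial B\cap\partial A),\qquad r_B=W_j(\partial B\setminus\partial A).$$

Step 2 shows that r_B > 0. The probability of reaching the stop without using ∂A is the expectation of ∏_B(1 + c_B/r_B)⁻¹ under the process in which each step is conditioned to avoid ∂A. We bound this product for every run of that process.

**Step 2 (cost of one merge).** For 0 ≤ i ≤ j, call an active set B of level j *i-stuck* if w_i(∂B∖∂A) < 1/4. Let t_B be the number of such i.

If t_B ≤ j, then B is not i-stuck for some i ∈ [j − t_B, j], so r_B ≥ 2^(−t_B)/4. If t_B = j + 1, we use that the side containing B is connected in H, which gives r_B ≥ 2^(−j)/16. In both cases r_B ≥ 4^(−t_B)/4, and so

$$\log(1+c_B/r_B)\le t_B\log4+4c_B.$$

Since active sets of one level are disjoint,

$$\sum_Bc_B\le2\sum_jW_j(\partial A)\le H(\partial A)/4+4\bar w(\partial A).$$

**Step 3 (few sets are stuck).** Fix i. The i-stuck sets, over all levels j ≥ i, form a forest under inclusion. For a node B with at most one child, let D be B with that child removed, or B itself if it is a leaf. These sets D are pairwise disjoint. They satisfy 2^i ≤ |D| ≤ n/2, because a parent is at least twice as large as its child.

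The boundary ∂D lies in the union of the boundaries of B and its child, so w_i(∂D∖∂A) < 1/2. Therefore w_i(∂D∩∂A) > 1/2. A pair lies in at most two of the boundaries ∂D, so there are at most 4w_i(∂A) nodes with at most one child. Nodes with several children are no more numerous than leaves. Thus at most 8w_i(∂A) sets are i-stuck, and ∑_B t_B ≤ 8w̄(∂A).

Altogether, ∑_B log(1 + c_B/r_B) ≤ H(∂A) + (16 + 8 log 4)w̄(∂A), and 16 + 8 log 4 < 28. ∎

### A.3 Proof of Theorem 5.1

Fix a cluster of size n ≥ 2 and put w = ∑_v γ_v g_v. By Lemma A.2, w(∂A) ≥ Λ(|A|) whenever |A| ≤ n/2.

**Step 1 (distributing views among scales).** Let R = 11200 and γ′_v = γ_v/(2R). For 2^j ≤ n/2, the hypothesis gives Λ(2^j) ≥ 10⁵(j+1) log 2 ≥ 2R(j+3). Call j *low* if ∑_{k_v≤2^j} γ′_v k_v ≥ j+1, and *high* otherwise. A high j satisfies ∑_{k_v>2^j} γ′_v ≥ 2·2^(−j).

Give each view two stocks of size γ′_v, from which we draw amounts b_vj ≥ 0.

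- Serve the low levels in increasing order from the first stocks. Use views with k_v ≤ 2^j, and take ∑_v b_vj k_v = 1. This is possible because earlier levels have used at most j such units.
- Serve the high levels in decreasing order from the second stocks. Use views with k_v > 2^j, and take ∑_v b_vj = 2^(−j). This is possible because earlier levels have used less than 2^(−j) in total.

The weights w_j = ∑_v b_vj g_v then satisfy the hypothesis of Lemma A.3, and 28w̄ ≤ 28w/R = w/400.

**Step 2 (a subgraph of G).** Put s_v = ⌈2q_v k_v⌉ and u_v = q_v/(2s_v). For each window h of each view v, run s_v independent *trials*. A trial draws a Poisson(u_v|h|) number of independent uniform elements of h. It joins the first draw to each later draw, discarding loops. Note that u_v|h| ≤ 1. Let ω be the multigraph formed by all trials.

The numbers of times anchor i is drawn in view v are independent over (i,v), and Poisson with means at most q_v. We may therefore couple them with the masks so that each drawn anchor is observed in that view. Every edge of ω is then an edge of G.

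Fix A with 1 ≤ |A| ≤ n/2. For a trial put α = u_v|h∩A| and β = u_v|h∖A|, so that α + β ≤ 1. Since |h| ≥ k_v and s_v ≤ 3(1∨q_v k_v),

$$\sum_{\text{trials}}\alpha\beta\ \ge\ \sum_v\frac{q_v^2k_v}{8s_v}\,g_v(\partial A)\ \ge\ \frac{w(\partial A)}{24}.\tag{1}$$

Let X count the edges of one trial that lie in ∂A. For every nonnegative function f of its other edges, we claim that

$$\mathbb E[f\,\mathbf 1_{X=1}]\ge\tfrac{\alpha\beta}{2}\,\mathbb E[f\,\mathbf 1_{X=0}].\tag{2}$$

The event X = 0 means that all draws lie on one side. Sequences of length at most one have no edges and total probability at most 2e^(−α−β). Compare them with the sequences consisting of one draw from each side. These have the same value of f and total probability αβe^(−α−β).

Next take a sequence of r ≥ 2 draws in A, and insert an element of h∖A in any of the r noninitial positions. This preserves f and makes X = 1. The resulting sequences have total probability βr/(r+1) ≥ αβ/2 times that of the original. Each of them determines the original. The other side is symmetric, so (2) follows.

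**Step 3 (an auxiliary tree).** By Lemma A.2, w/Λ(1) dominates a convex combination of spanning trees. By (F2), choose a weighted random spanning tree T, independent of ω, with P(e ∈ T) ≤ 2w(e)/Λ(1). The multigraph H = ω + T is connected. Define

$$\mathcal E_A=\{A\text{ is a bond of }H\text{ and }\omega(\partial A)=0\}.$$

Whether A is a bond does not depend on edges in ∂A. Apply (2) to one trial at a time, with everything else held fixed, using e^(−X) ≥ **1**{X=0} + e⁻¹**1**{X=1}. This gives

$$\mathbb E\big[\mathbf 1_{A\text{ bond}}\,e^{-H(\partial A)}\big]\ge\prod_{\text{trials}}\Big(1+\frac{\alpha\beta}{2e}\Big)\;\mathbb E\big[\mathbf 1_{\mathcal E_A}e^{-T(\partial A)}\big].$$

As αβ ≤ 1/4, each factor is at least e^(αβ/6). By (1), the product is at least e^(w(∂A)/144).

Given ω, the event 𝓔_A is increasing in T and does not depend on edges in ∂A. By (F3), E[T(∂A) | 𝓔_A] ≤ 2w(∂A)/Λ(1) whenever P(𝓔_A) > 0. Jensen's inequality and 1/144 − 2/Λ(1) ≥ 1/200 now give

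$$\mathbb P(\mathcal E_A)\le e^{-w(\partial A)/200}\,\mathbb E\big[\mathbf 1_{A\text{ bond}}\,e^{-H(\partial A)}\big]\le e^{-\Lambda(|A|)/400}\,\mathbb E\big[\mathbf 1_{A\text{ bond}}\,e^{-H(\partial A)-28\bar w(\partial A)}\big].\tag{3}$$

**Step 4 (summing over bonds).** Suppose that anchors i and i′ are disconnected in ω. Let U be the ω-component of i, and let D be the component of H − U containing i′. Every component of H − U has an edge to U, so the complement of D is connected in H. Every edge of H leaving D ends in U, so none of them belongs to ω. Hence 𝓔_A holds for the smaller of D and its complement, and this set contains i or i′. By (3) and Lemma A.3,

$$\mathbb P(i,i'\text{ are disconnected})\le2\sum_je^{-\Lambda(2^j)/400}\le2\sum_{j\ge0}(\varepsilon2^{-j})^{250}\le\varepsilon/2.$$

**Step 5 (from connections to labels).** No edge of G joins different clusters. Designate a largest component in each cluster, and let Y count the anchors outside the designated components. Step 4 gives EY ≤ εm/2. Each designated component that Algorithm 1 omits can be matched with a distinct selected, undesignated component that is at least as large. So at most 2Y anchors are mislabeled. ∎

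### A.4 Proof of Theorem 5.2

**The random double helix.** Identify ℝ³ with ℝ×ℂ. Choose independent uniform points ζ(128b) on the unit circle for b ∈ ℤ, and call them *knots*. Between knots, let ζ follow the shorter arc at constant speed. For y = ±1 put

$$\Gamma_y(\tau)=(\tau/40,\ y\,\zeta(\tau)).$$

Each strand is (1/20)-Lipschitz. If the first coordinates of Γ₊(τ) and Γ₋(τ′) differ by less than 1, then ζ turns by less than one radian between τ and τ′. Their second coordinates then differ by at least 2cos(1/2) > 3/2. Each view receives an independent helix.

**Lemma A.4.** *Group the anchors into sites. Give each site t fixed parameters τ_tv and an independent fair sign ξ_t. An anchor i at site t has label y_i = σ_i ξ_t, where σ_i is a fixed sign, and it lies at Γ_{y_i}(τ_tv) in view v. Let 𝓡 be the graph joining sites t and t′ if, in some view v, both have an observed anchor and |τ_tv − τ_t′v| ≤ 256. Averaged over the signs and helices, every estimator has error at least*

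$$\tfrac14\,\mathbb P(\text{two independent uniform anchors lie in different components of }\mathcal R).$$

*Proof.* Fix the masks and a component of 𝓡. Negate the signs of its sites. In each view, also negate the two knots surrounding each of its observed anchors. No observed anchor of another component uses these knots. The map therefore preserves both the prior and the observations. So for anchors i, i′ in different components, y_i y_i′ is a fair sign given the observations.

If a fraction x of the estimated signs ŷ_i is wrong, the loss is x∧(1−x) ≥ x(1−x). This last quantity is half the probability that ŷ_i ŷ_i′ ≠ y_i y_i′ for independent uniform i, i′. Taking expectations proves the lemma. ∎

Take n = m/2 sites t = 1,…,n. Each has two anchors, with σ = 1 and σ = −1, and τ_tv = t/k_v. Assumption 1 holds by the properties of the helix and because k_v ≤ n.

Extend the sites and their masks to ℤ, which only adds edges to 𝓡. Call a set of sites *isolated* if no edge leaves it. By Lemma A.4, if each site lies with probability at least p in an isolated interval of at most n/2 sites, then some data set has error at least p/8.

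**Step 1 (one interval).** Let I_s = {s+1,…,s+a} and ℓ_v = 256k_v. Let E_sv be the event that view v creates no edge leaving I_s. It depends only on sites at distance less than ℓ_v from s + ½ or s + a + ½. There are a∧2ℓ_v such sites inside I_s and 2ℓ_v outside. The event holds if either group is entirely unobserved. By Lemma A.1, its probability π_v, which does not depend on s, satisfies

$$-\log\pi_v\le\varphi\big(2q_v(a\wedge2\ell_v),\,4q_v\ell_v\big)\le2^{21}\gamma_v(a\wedge k_v).\tag{4}$$

Let a₀ be the scale in the hypothesis. If a₀ ≤ 1/ε, then Λ(1) ≤ 2⁻²⁵ log(1/ε). By (4), each site is isolated with probability at least √ε. The error is then at least √ε/8 > ε. From now on assume a₀ > 1/ε.

**Step 2 (choosing the scale).** Put θ = 2⁻²⁴ and j₀ = ⌊log₂ a₀⌋ − 2. Then Λ(2^(j₀)) ≤ 2⁻²⁵ log a₀ ≤ θj₀. Choose j ∈ {0,…,j₀} to maximize θj − Λ(2^j), and set a = 2^j ≤ n/2. The maximum is nonnegative, so j ≥ 1 and Λ(a) ≤ θj. We claim that

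$$\sum_{v:\,k_v\ge2^i}\gamma_v(a\wedge k_v)\le2\theta(j-i+1)\qquad(0\le i\le j).\tag{5}$$

For i = 0 this follows from Λ(a) ≤ θj. For i ≥ 1, the left side is at most 2(Λ(a) − Λ(2^(i−1))), and the maximality of j gives (5).

**Step 3 (second moment).** We argue as in random covering problems (Shepp, 1972). Fix a site t. Let Z count the s ∈ {t − a/2,…,t − 1} for which I_s is isolated. All these intervals contain t.

For two such indices put d = |s − s′| < a/2. The endpoints of I_s are at distance at least d from those of I_s′. Hence E_sv and E_s′v are independent unless k_v ≥ (d+1)/512. For the views where this inequality holds, bound their joint probability by π_v. Apply (4) and (5) with i = 0 ∨ ⌊log₂((d+1)/512)⌋ to obtain

$$\frac{\mathbb P(I_s,I_{s'}\text{ isolated})}{\mathbb P(I_s\text{ isolated})^2}\le e^{(j-i+1)/4}\le\Big(\frac{2048\,a}{d+1}\Big)^{1/2}.$$

Consequently,

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\frac4a\sum_{d=0}^{a/2-1}\Big(\frac{2048\,a}{d+1}\Big)^{1/2}\le256.$$

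Thus P(Z > 0) ≥ 2⁻⁸, and the error is at least 2⁻¹¹ > ε. ∎

### A.5 Proof of Theorem 5.4

**(a)** Put δ = 1/120. In each view, take a maximal set of support points at mutual distances greater than 2δ. Their δ-balls are disjoint, so there are at most M of them. Call the view *good* if each of these balls holds at least m/(2M) anchors. By Chernoff's bound, a view is bad with probability at most Me^(−m/(8M)) ≤ ε/4. By Markov's inequality, at least half the views are good with probability at least 1 − ε/2.

A good view satisfies Assumption 1 with k = ⌈m/(2M)⌉. Indeed, each anchor is within 3δ of all anchors in one of the balls. The closed 2δ-balls centered in a connected support cover it, so their intersection graph is connected. Anchors in the δ-balls of adjacent centers are within 6δ = 1/20.

For large C we have k ≥ log m, so a∧k ≥ 1∨log a for all a ≤ m. Since q = log(1/η) ≥ 1 − η, the good views give

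$$\Lambda(a)\ge\tfrac12(Vq\wedge Vq^2k)(a\wedge k)\ge\tfrac C4\log(1/\varepsilon)\,(1\vee\log a)\ge10^5\log(2a/\varepsilon).$$

Apply Theorem 5.1 with ε/2 to these views. The other views add only within-cluster edges, so the connection bound and Step 5 of its proof remain valid. The total error is at most ε.

**(b)** Put L = M/24. Make each anchor its own site, with a fair label and a uniform parameter τ_i ∈ [0,L] shared by all views. In each view, add to its complex coordinate independent noise, uniform on the disc of radius 1/480.

Given the helices, the anchors are i.i.d., and each cluster has a uniform density on a compact connected tube. The two tubes are at distance at least 1. A ball of radius 1/120 centered on a tube contains all of that tube over a parameter interval of length 1/12. Its mass is therefore at least 1/(24L) = 1/M, and Assumption 3 holds.

An estimator could add the noise itself, so Lemma A.4 applies conditionally on the τ_i. Since m ≥ 2 and the anchors are exchangeable, the worst-case error is at least P/8, where P is the probability that anchors 1 and 2 are disconnected in 𝓡. In particular it is at least η^V/8. Now suppose that it is at most ε.

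*Empty intervals.* The middle third of [0,L] contains b = ⌊L/771⌋ disjoint intervals of length 257. Let Z count those that contain none of τ₃,…,τ_m. Then μ = EZ ≥ be^(−514m/L). The emptiness events are pairwise negatively correlated, so EZ² ≤ μ + μ² and P(Z > 0) ≥ (1∧μ)/2.

Independently, τ₁ and τ₂ fall in opposite outer thirds with probability 2/9. The two events together disconnect anchors 1 and 2, so (1∧μ)/72 ≤ ε. For M ≥ M₀ this gives

$$m\ge\frac L{514}\log\frac b{72\varepsilon}\gtrsim M\log\frac M\varepsilon.$$

*Isolated anchors.* Suppose that p = 1 − η ≤ 1/2. Let D count the other anchors whose parameter is within 256 of τ₁, so that ED ≤ 512m/L. Given the parameters, anchor 1 is isolated with probability

$$\big(1-p(1-\eta^D)\big)^V\ge e^{-2Vp^2D}.$$

By Jensen's inequality, 8ε ≥ exp(−1024Vp²m/L). Hence m ≳ M log(1/ε)/(Vp²). If p > 1/2, this bound already follows from the previous one. Together the two bounds give m > cm₀. ∎

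### A.6 Proof of Proposition 6.1

Let Q₀ be one edge of weight κ = 4C between two terminals. Form Q_(i+1) by joining L_i = 2^(2^i) blocks in series, each block being two parallel copies of Q_i. Then Q_i has s_i = 2^(i + 2^i − 1) edges, and every cut separating its terminals has at least 2^i edges.

Let A be a nonempty set of at most half the vertices of Q_I, with b boundary edges. Choose i with b < 2^i ≤ 2b. If i ≤ I, no copy of Q_i has its terminals separated, so all terminals of these copies lie on one side. The other side lies in the interiors of at most b copies. If i > I, the whole graph has at most s_i vertices. In both cases |A| ≤ bs_i ≤ 16^b. The boundary weight is therefore κb ≥ C log(2|A|).

Let f_i be the probability that the terminals of Q_i are disconnected. Then

$$f_{i+1}=1-(1-f_i^2)^{L_i}\ge\tfrac12\,(1\wedge L_if_i^2).$$

As long as L_i f_i² ≤ 1, the nonnegative numbers u_i = −2^(−i) log₂ f_i satisfy u_(i+1) ≤ u_i − ½ + 2^(−i−1). This cannot continue forever. So f_I ≥ 1/2 for some I. ∎

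## B Limitations and Future Work

The constants are far from sharp, and the lower bounds concern errors below an absolute constant. The upper bounds are for radius graphs with a known separation. We do not prove them for the reconstruction weights or the spectral step of SCoGF. The criterion for fixed data allows fully heterogeneous views, while the i.i.d. anchor budget assumes a common missing rate and a common mass bound. We leave the heterogeneous i.i.d. case open.
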